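# Slater subsystems characterize uniform duality for linear programming in measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs in measure spaces (LPM) that have a continuous kernel and cost on compact Hausdorff spaces and a consistent dual. Wen and Wu proved that a Slater point of the dual makes LPM solvable, with no duality gap, for every right-hand side of finite dual value. We replace their hypothesis by a necessary and sufficient one. For each such right-hand side, the dual value must equal that of a compact subsystem which satisfies Slater's condition with finitely many exceptions and forces the dual variable to vanish at only finitely many points. If the reference measure has no atoms, subsystems with a genuine Slater point suffice. The same method characterizes primal consistency, the absence of a gap, and linear bounds on optimal measures, each required for all right-hand sides of finite dual value.

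**Key words:** duality gap, linear programming in measure spaces, reducibility, Slater condition, uniform duality

## 1. Introduction

A linear program in paired spaces, in the sense of Kretschmer (1961) [10], is given by a weakly continuous linear map $A$ between ordered vector spaces, a cost $h$ and a right-hand side $\nu$. The program and its dual are

$$
\begin{array}{lll}
\text{(LP):}&\text{minimize }\langle\mu,h\rangle&\text{subject to }A\mu\ge\nu,\ \mu\ge0;\\[2pt]
\text{(DLP):}&\text{maximize }\langle\nu,g\rangle&\text{subject to }A^*g\le h,\ g\ge0.
\end{array}
$$

Lai and Wu (1994) [11] studied linear programming in measure spaces (LPM). Here $\mu$ and $\nu$ are measures on compact Hausdorff spaces $X$ and $Y$, and $h$ and $g$ are continuous functions. The measure $A\mu$ has density $\int\phi(x,\cdot)\,d\mu(x)$ with respect to a reference measure $\nu^*$, where the kernel $\phi$ is continuous.

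The duality theorem of Wen and Wu (2004) [16, Theorem 2.2] assumes a Slater point, that is, a continuous $g\ge0$ with $A^*g<h$ on $X$. Since this hypothesis does not involve $\nu$, the conclusion is that LPM is solvable and has no duality gap for *every* $\nu$ of finite dual value. Adapting a term from [4], we call this conclusion *uniform duality*.

General duality theory relates this property to the cone $H$ of pairs $(\nu,t)$ for which the primal has a feasible solution of cost at most $t$; see [1, 10, 15]. Khanh, Mo and Tran (2019) [8], Dinh, Goberna and Volle (2025) [3], and Khanh, Khoa and Mo (2026) [7] give necessary and sufficient conditions in very general spaces. For uniform duality in LPM, such conditions amount to the weak\* closedness of $H$. They leave the task of describing the constraint systems for which $H$ is closed.

More is known when $g$ ranges over a finite-dimensional space. Duffin, Jeroslow and Karlovitz (1983) [4] characterized uniform duality by the existence of a generating set for the cone that consists of finitely many equations and a compact family of strictly satisfiable inequalities. This is the closest predecessor of our condition. Pataki (2007) [12] gave closedness criteria for nice cones, and Kostyukova, Tchemisova and Dudina (2023) [9] treated copositive systems. When the multipliers are required to have finite support, duality is tied to the approximation of a problem by its finite subproblems; see Goberna and López (1998) [5, Chapter 8] and Dinh, Goberna, López and Volle (2021) [2]. In LPM both spaces may be infinite-dimensional and the multipliers are arbitrary measures, so Carathéodory's reduction to finite support is not available.

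In the present paper we assume only that the dual is consistent. We call a compact subsystem of the inequalities $A^*g\le h$ *quasi-Slater* if one of its nonnegative solutions has uniformly positive slack outside a finite set of indices, and its nonnegative solutions have only finitely many common zeros. The main result, Theorem 3.4, consists of the following equivalences. In both columns, $\nu$ ranges over all right-hand sides of finite dual value.

| For every $\nu$, LPM ... | if and only if ... |
|---|---|
| is consistent | for every $\nu$, some quasi-Slater subsystem has finite value |
| has no duality gap | for every $\nu$, the values of quasi-Slater subsystems approach the dual value |
| is solvable with no gap | for every $\nu$, some quasi-Slater subsystem has exactly the dual value |
| is solvable with no gap, with a linear bound on the mass | one quasi-Slater subsystem defines the dual feasible set |

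The theorem of Wen and Wu is the case in which the subsystem is the whole system and there are no exceptional indices. Our sufficiency result is a version of the classical refinement of Slater's condition for finitely many affine constraints [13, Theorem 28.2]. The main contribution is necessity, which we obtain by applying Baire's theorem to the parts of a measure of least mass.

Section 2 proves sufficiency. Section 3 proves necessity and gives sharper forms for reference measures without atoms. For such measures, uniform duality also forces the dual feasible set to have an interior point in an affine subspace of finite codimension. Section 4 contains examples, two of which show why the characterization has this form.

## 2. A sufficient condition for LPM duality

Let $X$ and $Y$ be nonempty compact Hausdorff spaces. We write $C(X)$ for the continuous real functions with the supremum norm, and $M(X)$ for the regular signed Borel measures with the total variation norm. Their positive cones are $C^+(X)$ and $M^+(X)$. The data $\phi\in C(X\times Y)$, $h\in C(X)$ and $\nu^*\in M(Y)$ are fixed, while $\nu\in M(Y)$ varies. Put

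$$
\phi(\mu,y):=\int_X\phi(x,y)\,d\mu(x),\qquad A\mu:=\phi(\mu,\cdot)\,\nu^*,
$$

$$
A^*g(x):=\int_Y\phi(x,y)g(y)\,d\nu^*(y),\qquad s_g:=h-A^*g .
$$

For a closed, possibly empty, set $S\subseteq X$, consider

$$
\begin{array}{lll}
\text{LPM}(S):&\text{minimize }\langle\mu,h\rangle&\text{subject to }\mu\in M^+(S),\ A\mu\ge\nu;\\[2pt]
\text{DLPM}(S):&\text{maximize }\langle\nu,g\rangle&\text{subject to }g\in C^+(Y),\ s_g\ge0\text{ on }S.
\end{array}
$$

Denote their values by $p_S(\nu)$ and $d_S(\nu)$, with $\inf\emptyset=+\infty$. Let $D_S$ be the feasible set of DLPM$(S)$, and let

$$
Z_S:=\{y\in Y:\ g(y)=0\text{ for all }g\in D_S\}.
$$

When $S=X$ we omit $S$ from the notation; the problems are then LPM and DLPM of [16].

**Throughout the paper DLPM is assumed to be consistent**, and $g_0\in D$ is fixed. Weak duality gives

$$
-\infty<d\le p\le p_S,\qquad d\le d_S\le p_S. \tag{1}
$$

Also $Z_S\subseteq Z$, since $D\subseteq D_S$.

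Let $W:=M(Y)\times\mathbb R$, with norm $\|(\nu,t)\|:=\|\nu\|+|t|$. It is the dual of $C(Y)\times\mathbb R$. Define

$$
B\mu:=(A\mu,\langle\mu,h\rangle),\qquad b(x):=B\delta_x,\qquad e:=(0,1),
$$

$$
Q:=(-M^+(Y))\times\mathbb R_+,\qquad H_S:=B(M^+(S))+Q .
$$

Thus $(\nu,t)\in H_S$ exactly when LPM$(S)$ has a feasible solution of cost at most $t$. We write $\overline H_S$ for the weak\* closure of $H_S$.

For $g\in C(Y)$ put $\tau_g(\nu,t):=t-\langle\nu,g\rangle$. By Fubini's theorem,

$$
\tau_g\big(B\mu+(-\lambda,r)\big)=\langle\mu,s_g\rangle+\langle\lambda,g\rangle+r. \tag{2}
$$

Hence $g\in D_S$ if and only if $\tau_g\ge0$ on $H_S$. The next lemma records two standard facts.

**LEMMA 2.1.**

(i) *$\overline H_S=\{(\nu,t):d_S(\nu)\le t\}$.*

(ii) *If a bounded net $\mu_i$ converges weak\* to $\mu$, then $\|\phi(\mu_i-\mu,\cdot)\|_\infty\to0$ and $\|B\mu_i-B\mu\|\to0$. In particular $b$ is norm continuous, and $B\theta$ lies in the norm closed convex hull of $b(\operatorname{supp}\theta)$ for every probability measure $\theta\in M^+(X)$.*

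*Proof.* (i) The set on the right is the intersection of the half-spaces $\{\tau_g\ge0\}$, $g\in D_S$, so it contains $\overline H_S$. If $w\notin\overline H_S$, some weak\* continuous linear functional $\ell$ is nonnegative on $H_S$ and negative at $w$. After adding a small positive multiple of $\tau_{g_0}$, we may assume that $\ell(e)>0$. Then $\ell/\ell(e)=\tau_g$ for some $g\in D_S$, and $\tau_g(w)<0$.

(ii) The set $\{\phi(\cdot,y):y\in Y\}$ is compact in $C(X)$, and a bounded weak\* convergent net converges uniformly on compact sets. The last assertion follows by approximating $\theta$ with finitely supported probability measures on $\operatorname{supp}\theta$. ∎

**DEFINITION 2.2.** A closed set $S\subseteq X$ is a *Slater set* if some $g\in C^+(Y)$ satisfies $s_g>0$ on $S$. It is a *quasi-Slater set* if

(a) $S=F\cup K$, where $F$ is finite, $K$ is closed, and some $g\in D_S$ satisfies $s_g>0$ on $K$;

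(b) $Z_S$ is finite.

Every Slater set is quasi-Slater. Indeed, we may take $F=\emptyset$, and adding a small positive constant to $g$ shows that $Z_S=\emptyset$.

**THEOREM 2.3.** *Let $S$ be a quasi-Slater set. Then $H_S$ is weak\* closed and $p_S=d_S$. Moreover, there is a constant $c>0$ such that, whenever $d_S(\nu)<\infty$, the problem* LPM$(S)$ *has an optimal solution $\mu$ with*

$$
\|\mu\|\le c\,(\|\nu\|+|d_S(\nu)|).
$$

*Proof.* By weak\* compactness, each $w\in H_S$ has a representation $w=B\mu+q$, with $\mu\in M^+(S)$ and $q\in Q$, in which $\|\mu\|$ is least. We claim that this least mass is at most $c\|w\|$ for some constant $c$.

Otherwise, after scaling, there are representations of least mass

$$
w_n=B\mu_n+q_n,\qquad q_n=(-\lambda_n,r_n)\in Q,\qquad\|\mu_n\|=1,\qquad\|w_n\|\to0 .
$$

Take $F,K,g$ as in Definition 2.2, and $\gamma>0$ with $s_g\ge\gamma$ on $K$. By (2),

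$$
\gamma\,\mu_n(K)\le\tau_g(w_n)\to0.
$$

Since $F$ is finite, a subsequence of $\mu_n$ converges in norm to a probability measure $\theta$ on $F$. Along it, $q_n$ converges in norm to $q:=-B\theta$. Write $q=(-\lambda,r)\in Q$.

For every $g'\in D_S$, formula (2) gives

$$
0=\tau_{g'}(B\theta+q)\ge\langle\lambda,g'\rangle+r .
$$

So $r=0$ and $\operatorname{supp}\lambda\subseteq Z_S$. Thus both $\theta$ and $\lambda$ have finite support, and norm convergence gives $\mu_n\ge\theta/2$ and $\lambda_n\ge\lambda/2$ for large $n$ in the subsequence. Then

$$
w_n=B(\mu_n-\theta/2)+(q_n-q/2)
$$

is a representation of mass $1/2$. This contradiction proves the claim.

By the claim, $H_S$ agrees on the ball $\{\|w\|\le R\}$ with

$$
\{B\mu:\mu\in M^+(S),\ \|\mu\|\le cR\}+Q .
$$

This set is weak\* closed, being the sum of a compact set and a weak\* closed set. The Krein–Šmulian theorem now shows that the convex set $H_S$ is weak\* closed.

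If $d_S(\nu)<\infty$, then $(\nu,d_S(\nu))\in H_S$ by Lemma 2.1(i). A representation of least mass gives the required optimal solution, by (1) and the claim. If $d_S(\nu)=\infty$, then $p_S(\nu)=\infty$ by (1). ∎

When $X$ itself is a Slater set, this gives [16, Theorem 2.2].

## 3. Necessary and sufficient conditions for LPM duality

Let $\mathcal V:=\{\nu\in M(Y):d(\nu)<\infty\}$. We consider four properties of the data, each of which implies the preceding one.

- **(P1)** LPM is consistent for every $\nu\in\mathcal V$.
- **(P2)** $p(\nu)=d(\nu)$ for every $\nu\in\mathcal V$.
- **(P3)** LPM is solvable and $p(\nu)=d(\nu)$ for every $\nu\in\mathcal V$.
- **(P4)** (P3) holds, and there is $c>0$ such that every $\nu\in\mathcal V$ has an optimal solution with $\|\mu\|\le c(\|\nu\|+|d(\nu)|)$.

Property (P3) is uniform duality. By Lemma 2.1(i), it is equivalent to $H=\overline H$.

We shall use the linear subspaces

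$$
N:=H\cap(-H),\qquad L:=\overline H\cap(-\overline H)=\{w\in W:\tau_g(w)=0\text{ for all }g\in D\}.
$$

Clearly $N\subseteq L$. The first lemma shows that even (P1) makes them finite-dimensional. It uses Grothendieck's theorem [14, Theorem 5.2]: if $\sigma$ is a finite positive measure, then every closed subspace of $L^1(\sigma)$ that is contained in $L^\infty(\sigma)$ has finite dimension.

**LEMMA 3.1.** *Assume* (P1).

(i) *$L$ is finite-dimensional, and $Z$ is a finite set of atoms of $\nu^*$.*

(ii) *If $\theta\in M^+(X)$ is a probability measure and $B\theta\in L$, then $B\theta$ is a finite convex combination of vectors $b(x)$.*

(iii) *There is a finite set $F\subseteq X$ with $b(F)\subseteq N$ and $H_F=N+Q$. This cone is weak\* closed.*

*Proof.* (i) The projection $(\nu,t)\mapsto\nu$ maps $L$ bijectively onto the norm closed subspace

$$
L_0:=\{\nu:\langle\nu,g-g_0\rangle=0\text{ for all }g\in D\}.
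$$

If $\nu\in L_0$, then both $\nu$ and $-\nu$ lie in $\mathcal V$. By (P1) there are $\mu_\pm\in M^+(X)$ with

$$
\pm\nu\le A\mu_\pm\le\|\phi\|_\infty\|\mu_\pm\|\,|\nu^*| .
$$

Thus $L_0$ is identified with a closed subspace of $L^1(|\nu^*|)$ contained in $L^\infty(|\nu^*|)$, and it has finite dimension. Since $\delta_z\in L_0$ for each $z\in Z$, the assertion about $Z$ follows.

(ii) For $g\in D$ we have $s_g\ge0$ and $\langle\theta,s_g\rangle=\tau_g(B\theta)=0$. So $s_g$ vanishes on $\operatorname{supp}\theta$. Hence $b(\operatorname{supp}\theta)$ is a compact subset of the finite-dimensional space $L$, and its convex hull is closed. Apply Lemma 2.1(ii).

(iii) Let $w=B\mu+q\in N$, with $\mu\in M^+(X)$ and $q\in Q$. Then $-B\mu=-w+q\in H$, so $B\mu\in N$. By (ii), $B\mu=\sum_i a_ib(x_i)$ is a finite, possibly empty, sum with $a_i>0$. Each $b(x_i)$ belongs to $N$, because

$$
-a_ib(x_i)=-B\mu+\sum_{j\ne i}a_jb(x_j)\in H .
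$$

Let $w$ run through a basis of $N$ and the negatives of its elements, and let $F$ collect the resulting points. Then $N\subseteq H_F\subseteq N+Q$, so $H_F=N+Q$. Since $Z_F\subseteq Z$ is finite, $F$ is quasi-Slater, with $K=\emptyset$. Theorem 2.3 gives the closedness. ∎

For the next two lemmas, let $N_0$ be a linear subspace contained in $H$ such that the cone $\Lambda:=N_0+Q$ is weak\* closed. We shall take $N_0=N$ or $N_0=\{0\}$. For $\eta\ge0$ and $w\in W$ define

$$
\rho_\eta(w):=\inf\{\|\mu\|+t:\ \mu\in M^+(X),\ t\ge0,\ w+\eta te-B\mu\in\Lambda\}. \tag{3}
$$

By weak\* compactness the infimum is attained when it is finite. Each set $\{\rho_\eta\le m\}$ is therefore the sum of a compact set and $\Lambda$, and is norm closed. The function $\rho_\eta$ is positively homogeneous and invariant under translation by $N_0$. Also $\rho_\eta\le\rho_0<\infty$ on $H$.

For $\mu\in M^+(X)$, let $\mathcal P_\mu$ be the set of probability measures that are dominated by a multiple of $\mu$. This set is convex. Normalized restrictions of $\mu$ to neighbourhoods of a point $x\in\operatorname{supp}\mu$ converge weak\* to $\delta_x$. Therefore

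$$
\mathcal P_\mu\text{ is weak* dense among the probability measures in }M^+(\operatorname{supp}\mu). \tag{4}
$$

Finally, put $W_c:=\{(f\nu^*,t):f\in C(Y),\ t\in\mathbb R\}$. The following lemma is the central step.

**LEMMA 3.2.** *Let $(\mu,t)$ attain the infimum in* (3) *for some $w\in W$ and $\eta\ge0$.*

(i) *If $0\le\mu'\le k\mu$ for some $k>0$, then $\rho_\eta(B\mu')=\|\mu'\|$.*

(ii) *If $\rho_\eta$ is finite on $\overline H\cap W_c$, then no probability measure $\theta\in M^+(\operatorname{supp}\mu)$ satisfies $B\theta\in N_0$.*

*Proof.* (i) By homogeneity we may assume that $k=1$. Clearly $\rho_\eta(B\mu')\le\|\mu'\|$. Let $(\mu'',t'')$ be admissible in (3) for $B\mu'$. Adding its constraint to that of $(\mu,t)$ gives

$$
w+\eta(t+t'')e-B(\mu-\mu'+\mu'')\in\Lambda .
$$

The measure $\mu-\mu'+\mu''$ is nonnegative and has mass $\|\mu\|-\|\mu'\|+\|\mu''\|$. The minimality of $(\mu,t)$ yields $\|\mu''\|+t''\ge\|\mu'\|$.

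(ii) Suppose that such a $\theta$ exists. By (4) and Lemma 2.1(ii), there are $\mu_n\in\mathcal P_\mu$ with

$$
\|\phi(\mu_n-\theta,\cdot)\|_\infty+|\langle\mu_n-\theta,h\rangle|\le1/n. \tag{5}
$$

The vectors $u_n:=nB(\mu_n-\theta)$ lie in $H$, since $-B\theta\in N_0\subseteq H$. By (5), the formula

$$
Ua:=\sum_{n\ge1}a_nu_n
$$

defines a bounded linear map $U:\ell^1\to W$. The corresponding series of densities converges uniformly, so $U(\ell^1_+)\subseteq\overline H\cap W_c$.

If $a\in\ell^1_+$ has finite support, translation invariance and (i) give

$$
\rho_\eta(Ua)=\rho_\eta\Big(B\sum_n na_n\mu_n\Big)=\sum_n na_n. \tag{6}
$$

By hypothesis, the closed sets $\{a\in\ell^1_+:\rho_\eta(Ua)\le m\}$, $m\in\mathbb N$, cover the complete metric space $\ell^1_+$. By Baire's theorem, one of them contains a closed ball of $\ell^1_+$ of some radius $\varepsilon>0$. We may take its centre to have finite support. Increase the $n$th coordinate of the centre by $\varepsilon$. Then (6) gives $n\varepsilon\le m$ for every $n$, which is impossible. ∎

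**LEMMA 3.3.** *Let $K\subseteq X$ be closed, and suppose that no probability measure $\theta\in M^+(K)$ satisfies $-B\theta\in\Lambda$. Then there is $g\in C^+(Y)$ with $\tau_g\ge0$ on $\Lambda$ and $s_g>0$ on $K$.*

*Proof.* If $K$ is empty, take $g=g_0$. Otherwise

$$
\{B\theta:\theta\in M^+(K),\ \|\theta\|=1\}+\Lambda
$$

is a nonempty weak\* closed convex set that does not contain $0$. Some weak\* continuous linear functional $\ell$ is at least $1$ on it. Since $\Lambda$ is a cone, $\ell\ge0$ on $\Lambda$ and $\ell(b(x))\ge1$ for $x\in K$. The functional $(\ell+\tau_{g_0})/(\ell(e)+1)$ takes the value $1$ at $e$, so it equals $\tau_g$ for some $g\in C(Y)$. It is nonnegative on $\Lambda\supseteq Q$ and positive on $b(K)$. By (2), $g$ has the required properties. ∎

We can now prove the main result.

**THEOREM 3.4.** *Suppose that* DLPM *is consistent, and let $\mathcal S$ be the family of quasi-Slater sets.*

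(a) (P1) *holds if and only if every $\nu\in\mathcal V$ has an $S\in\mathcal S$ with $d_S(\nu)<\infty$. In that case*

$$
p(\nu)=\inf_{S\in\mathcal S}d_S(\nu)\qquad\text{for all }\nu\in M(Y). \tag{7}
$$

(b) (P2) *holds if and only if $d(\nu)=\inf_{S\in\mathcal S}d_S(\nu)$ for every $\nu\in\mathcal V$.*

(c) (P3) *holds if and only if every $\nu\in\mathcal V$ has an $S\in\mathcal S$ with $d_S(\nu)=d(\nu)$. In that case there are $g^*\in D$ and a finite set $F\subseteq X$, both independent of $\nu$, such that $S$ can always be chosen among the quasi-Slater sets*

$$
S_\varepsilon:=F\cup\{x\in X:h(x)-A^*g^*(x)\ge\varepsilon\},\qquad\varepsilon>0. \tag{8}
$$

(d) (P4) *holds if and only if $D=D_S$ for some $S\in\mathcal S$.*

*Proof.* For $S\in\mathcal S$, Theorem 2.3 and (1) give

$$
d\le p\le p_S=d_S. \tag{9}
$$

Together with the existence of the optimal solutions in Theorem 2.3 and their bound, this proves the four "if" statements.

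For the converses we may assume (P1). Take $F$ from Lemma 3.1, and use (3) with $N_0=N$, so that $\Lambda=H_F$.

(a) Let $\eta>0$. If $(\nu,v)\in\overline H$, then $\nu\in\mathcal V$, and (P1) provides a feasible $\mu$. The pair $(\mu,t)$ is admissible in (3) for large $t$. Hence $\rho_\eta$ is finite on $\overline H$.

Now let $p(\nu)<v<\infty$, so that $w:=(\nu,v)\in H$. Let $(\mu,t)$ attain $\rho_\eta(w)$, and put $K:=\operatorname{supp}\mu$. If a probability measure $\theta$ on $K$ satisfied $-B\theta\in\Lambda\subseteq H$, then $B\theta\in N$, contrary to Lemma 3.2(ii). Lemma 3.3 therefore gives $g\in D_F$ with $s_g>0$ on $K$. As $Z$ is finite, $S:=F\cup K$ is quasi-Slater.

We have $w+\eta te\in B\mu+H_F\subseteq H_S$ and $t\le\rho_\eta(w)\le\rho_0(w)$. Thus

$$
d_S(\nu)\le v+\eta\,\rho_0(w). \tag{10}
$$

Letting $\eta\downarrow0$ and then $v\downarrow p(\nu)$ gives $\inf_{S\in\mathcal S}d_S(\nu)\le p(\nu)$. This inequality is trivial if $p(\nu)=\infty$. With (9) it proves (7), and hence (a).

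(b) Under (P2), the assertion follows from (7).

(c) Under (P3) we have $H=\overline H$. So $N=L$, and $\rho_0$ is finite on $\overline H$. Put

$$
X_0:=\{x:b(x)\in L\}=\{x:s_g(x)=0\text{ for all }g\in D\}.
$$

The set $X\setminus X_0$ is the union of the compact sets $\{x:\operatorname{dist}(b(x),L)\ge1/n\}$. It is therefore covered by a sequence of open sets $\{s_{g_j}>0\}$ with $g_j\in D$. Choose $\alpha_j>0$ with $\sum_j\alpha_j=1$ and $\sum_j\alpha_j\|g_j\|<\infty$. Then $g^*:=\sum_j\alpha_jg_j$ lies in $D$, and $s_{g^*}>0$ on $X\setminus X_0$. All the sets (8) are quasi-Slater.

Let $w\in H$, and let $(\mu,0)$ attain $\rho_0(w)$. Lemma 3.2(ii), applied to Dirac measures, shows that $\operatorname{supp}\mu$ does not meet $X_0$. By compactness, $s_{g^*}\ge\varepsilon$ on $\operatorname{supp}\mu$ for some $\varepsilon>0$. Hence

$$
w\in B\mu+H_F\subseteq H_{S_\varepsilon}. \tag{11}
$$

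For $\nu\in\mathcal V$, take $w=(\nu,d(\nu))$. Then $d_{S_\varepsilon}(\nu)\le d(\nu)$, and equality holds by (1).

(d) Assume (P4), and keep the notation of (c). For $(\nu,t)\in H$ we have $\langle\nu,g_0\rangle\le d(\nu)\le t$, so $|d(\nu)|\le|t|+\|g_0\|\|\nu\|$. Thus $\rho_0(w)\le c'\|w\|$ on $H$, where $c':=c(1+\|g_0\|)$. Both $H$ and $\rho_0$ are invariant under translation by $L$, so

$$
\rho_0(w)\le c'\operatorname{dist}(w,L)\qquad\text{for all }w\in H.
$$

Let $(\mu,0)$ attain $\rho_0(w)$ for some $w\in H$. By Lemma 3.2(i), every $\mu'\in\mathcal P_\mu$ satisfies

$$
1=\rho_0(B\mu')\le c'\operatorname{dist}(B\mu',L).
$$

By (4) and Lemma 2.1(ii), it follows that

$$
\operatorname{supp}\mu\subseteq\{x:\operatorname{dist}(b(x),L)\ge1/c'\}.
$$

The set on the right is compact, disjoint from $X_0$, and independent of $w$. So one $\varepsilon$ serves in (11) for all $w\in H$. Therefore $H=H_{S_\varepsilon}$, and $D=D_{S_\varepsilon}$ by (2). ∎

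The exceptional indices are not needed in (b), or in the equivalence of (c), when $Z$ is a null set. In that case it is also enough to test right-hand sides with continuous densities. Put

$$
\mathcal V_c:=\mathcal V\cap\{f\nu^*:f\in C(Y)\}.
$$

**THEOREM 3.5.** *Suppose that* DLPM *is consistent and $|\nu^*|(Z)=0$. Let $\mathcal V_c\subseteq\mathcal R\subseteq\mathcal V$.*

(a) *$p=d$ on $\mathcal R$ if and only if $d(\nu)=\inf\{d_S(\nu):S\text{ is a Slater set}\}$ for every $\nu\in\mathcal R$.*

(b) LPM *is solvable with no duality gap for every $\nu\in\mathcal R$ if and only if every $\nu\in\mathcal R$ has a Slater set $S$ with $d_S(\nu)=d(\nu)$. In that case the support of any optimal solution of least mass is such a set.*

*Proof.* Sufficiency follows from Theorem 2.3 and (9), and does not use the assumption on $Z$.

For necessity, use (3) with $N_0=\{0\}$ and $\Lambda=Q$. We first show that

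$$
\theta\in M^+(X),\quad -B\theta\in Q\quad\Longrightarrow\quad B\theta=0. \tag{12}
$$

Write $-B\theta=(-\lambda,r)$. By (2), $r=0$ and $\langle\lambda,g\rangle=0$ for all $g\in D$. So $\lambda$ is concentrated on $Z$. But $\lambda=A\theta$ is absolutely continuous with respect to $|\nu^*|$, and hence $\lambda=0$.

By (12) and Lemmas 3.2 and 3.3, whenever $\rho_\eta$ is finite on $\overline H\cap W_c$, the support of every minimizing measure in (3) is a Slater set.

(a) If $p=d$ on $\mathcal V_c$, then LPM is consistent for each $\nu\in\mathcal V_c$. So $\rho_\eta$ is finite on $\overline H\cap W_c$ for every $\eta>0$. Let $\nu\in\mathcal R$ and $w=(\nu,v)$ with $v>p(\nu)=d(\nu)$, and let $(\mu,t)$ attain $\rho_\eta(w)$. Then $S:=\operatorname{supp}\mu$ is a Slater set, and $w+\eta te\in H_S$. This gives (10) again. Let $\eta\downarrow0$ and then $v\downarrow d(\nu)$.

(b) Now $\overline H\cap W_c\subseteq H$, so $\rho_0$ is finite on $\overline H\cap W_c$. For $\nu\in\mathcal R$, the minimizing measures for $\rho_0(\nu,d(\nu))$ are exactly the optimal solutions of least mass. The support $S$ of any of them is a Slater set, and $d(\nu)\le d_S(\nu)\le p_S(\nu)\le d(\nu)$. ∎

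The next corollary covers the absolutely continuous reference measures used in [16, Sections 3 and 4].

**COROLLARY 3.6.** *Suppose that* DLPM *is consistent and $\nu^*$ has no atoms.*

(i) *Uniform duality holds if and only if every $\nu\in\mathcal V$ has a Slater set $S$ with $d_S(\nu)=d(\nu)$.*

(ii) *If no finite convex combination of the vectors $b(x)$ is zero, then each of* (P1)–(P4) *is equivalent to the existence of a Slater point for* DLPM.

*Proof.* By Lemma 3.1(i), property (P1) forces $Z=\emptyset$. So (i) follows from Theorem 3.5 with $\mathcal R=\mathcal V$, whose sufficiency part needs no assumption on $Z$.

For (ii), a Slater point gives (P4) by Theorem 2.3. Conversely, suppose that (P1) holds and $X$ is not a Slater set. Lemma 3.3 with $\Lambda=Q$ gives a probability measure $\theta$ with $-B\theta\in Q$. By (12), $B\theta=0$. Lemma 3.1(ii) then expresses $0$ as a finite convex combination of vectors $b(x)$, contrary to the hypothesis. ∎

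Our last theorem is a necessary condition that does not mention right-hand sides. Under its hypotheses, the whole system has a uniform Slater point once finitely many equations are factored out and the remaining constraints are normalized.

**THEOREM 3.7.** *Suppose that* DLPM *is consistent, that* (P3) *holds, and that $Z=\emptyset$. The last condition is automatic if $\nu^*$ has no atoms. Let $F$ be the finite set of Lemma 3.1. Then $L=\operatorname{span}b(F)$, and there are $g^*\in D$ and $\gamma>0$ such that*

$$
h(x)-A^*g^*(x)\ge\gamma\operatorname{dist}(b(x),L)\qquad\text{for all }x\in X. \tag{13}
$$

*Moreover, $D$ lies in the affine space $\{g\in C(Y):A^*g=h\text{ on }F\}$, and $g^*$ is an interior point of $D$ relative to that space.*

*Proof.* Since $Y$ is compact and $Z=\emptyset$, the average $\bar g$ of a suitable finite subset of $D$ is strictly positive. Put $\tau:=\tau_{\bar g}$. Then $\tau\ge0$ on $H$, and there is $\kappa>0$ with

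$$
\tau(q)\ge\kappa\|q\|\qquad\text{for all }q\in Q. \tag{14}
$$

In particular $L\cap Q=\{0\}$. Since $L=N\subseteq H_F$ and $b(F)\subseteq L$, it follows that $L=\operatorname{span}b(F)$.

The cone $H$ is weak\* closed. It is the union of the closed sets

$$
H^m:=\{B\mu:\mu\in M^+(X),\ \|\mu\|\le m\}+Q,\qquad m\in\mathbb N .
$$

Call $z\in H$ *efficient* if $q\in Q$ and $z-q\in H$ imply $q=0$. By (14), $0$ is efficient. For any $w\in H$, the set $\{q\in Q:w-q\in H\}$ is nonempty, weak\* closed, and bounded by (14). If $q$ maximizes $\tau$ on this set, then $w-q$ is efficient.

*Step 1: no net of unit vectors in $H$ converges weak\* to $0$.* Suppose that $(u_i)$ is such a net. We claim that for every efficient $z$, every $\varepsilon>0$ and every $m$, some $z+\varepsilon u_i$ lies outside $H^m$.

Otherwise $z+\varepsilon u_i=B\mu_i+q_i$ for all $i$, with $\mu_i\ge0$, $\|\mu_i\|\le m$ and $q_i\in Q$. Along a subnet, $\mu_i\to\mu$ weak\*, so $B\mu_i\to B\mu$ in norm. Then $q_i$ converges weak\* to $z-B\mu\in Q$. This limit is $0$, because $z$ is efficient. By (14), $\|q_i\|\to0$. Hence $\|\varepsilon u_i\|\to0$, which is absurd. This proves the claim.

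Start with $z_1:=0$. Given an efficient $z_m$ and positive numbers $\beta_1,\dots,\beta_{m-1}$, put

$$
\varepsilon_m:=2^{-m}\min\{1,\beta_1,\dots,\beta_{m-1}\}.
$$

By the claim there is a unit vector $v_m\in H$ with

$$
\beta_m:=\operatorname{dist}(z_m+\varepsilon_mv_m,\,H^m)>0 .
$$

Choose $q_m\in Q$ such that $z_{m+1}:=z_m+\varepsilon_mv_m-q_m$ is efficient. From $\tau(z_{m+1})\ge0$ and (14) we obtain

$$
\kappa\sum_{j\le m}\|q_j\|\le\|\tau\|\sum_{j\le m}\varepsilon_j\le\|\tau\| .
$$

So $z_m$ converges in norm to some $z\in H$. Choose $m$ with $z\in H^m$. Since $H^m+Q=H^m$, the vector

$$
z+\sum_{j\ge m}q_j=z_m+\varepsilon_mv_m+\sum_{j>m}\varepsilon_jv_j
$$

lies in $H^m$. Its distance from $z_m+\varepsilon_mv_m$ is at most $\sum_{j>m}\varepsilon_j<\beta_m$, a contradiction.

*Step 2: construction of $g^*$.* By Step 1, some weak\* neighbourhood of $0$ contains no unit vector of $H$. Hence there is a weak\* continuous linear map $\Pi:W\to\mathbb R^k$ with

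$$
|\Pi w|\ge\|w\|\qquad\text{for all }w\in H. \tag{15}
$$

By (15) and weak\* compactness, the cone $\Pi(H)$ is closed. If $w_1,w_2\in H$ and $\Pi w_1=-\Pi w_2$, then (15) gives $w_1+w_2=0$. So the largest subspace contained in $\Pi(H)$ is $\Pi(L)$.

The image of $\Pi(H)$ in $\mathbb R^k/\Pi(L)$ is thus a closed pointed convex cone. Consequently, some linear functional $\psi$ on $\mathbb R^k$ satisfies $\psi\ge\operatorname{dist}(\cdot,\Pi(L))$ on $\Pi(H)$. Since $H+L=H$, inequality (15) gives

$$
\psi(\Pi w)\ge\inf_{l\in L}|\Pi(w-l)|\ge\operatorname{dist}(w,L)\qquad\text{for all }w\in H.
$$

As $e\in H\setminus L$, we have $\psi(\Pi e)>0$. Put $\gamma:=1/\psi(\Pi e)$. Then $\gamma\,\psi\circ\Pi=\tau_{g^*}$ for some $g^*\in C(Y)$, and

$$
\tau_{g^*}(w)\ge\gamma\operatorname{dist}(w,L)\qquad\text{for all }w\in H. \tag{16}
$$

So $g^*\in D$, and the choice $w=b(x)$ gives (13).

Every $g\in D$ satisfies $A^*g=h$ on $F$, because $b(F)\subseteq L$. Conversely, suppose that $A^*g=h$ on $F$ and $\|g-g^*\|\le\gamma$. Both $\tau_g$ and $\tau_{g^*}$ vanish on $L$, so

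$$
|\tau_g(w)-\tau_{g^*}(w)|\le\gamma\operatorname{dist}(w,L).
$$

By (16), $\tau_g\ge0$ on $H$, that is, $g\in D$. ∎

## 4. Examples

In all the examples $\nu^*$ is normalized Lebesgue measure on $Y$.

**EXAMPLE 4.1.** *Uniform duality without a Slater point.* Let $X:=[-1,1]\cup[2,3]$ and $Y:=[0,1]$. Put

$$
(\phi(x,y),h(x)):=\begin{cases}(x\cos2\pi y,\ 0),&x\in[-1,1],\\ (e^{xy},\ 1),&x\in[2,3].\end{cases}
$$

Every feasible $g$ has zero slack on all of $[-1,1]$, so [16, Theorem 2.2] does not apply. The set $S:=\{-1,1\}\cup[2,3]$ satisfies $D_S=D$, and a small positive constant function shows that it is quasi-Slater. Hence (P4) holds.

The set $D$ has empty interior in $C(Y)$, whereas $D_{S'}$ has nonempty interior for every Slater set $S'$. So the exceptional indices cannot be dropped from Theorem 3.4(d), even when $\nu^*$ has no atoms.

**EXAMPLE 4.2.** *A kernel for which Slater's condition is necessary.* Let $X=Y:=[0,1]$ and $\phi(x,y):=\cos2\pi xy$, the kernel of the numerical examples in [16]. A finite convex combination of the functions $\phi(x,\cdot)$ is continuous and equals $1$ at $y=0$. So Corollary 3.6(ii) applies to every continuous cost for which DLPM is consistent. Either DLPM has a Slater point, or there is a right-hand side of finite dual value for which LPM is inconsistent.

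**EXAMPLE 4.3.** *The equivalences do not hold for one right-hand side at a time.* Let $X:=\{0\}\cup\{1/n:n\ge1\}$, $Y:=[0,1]$ and $h:=0$. Put

$$
\phi(1/n,y):=n^{-1}\cos2\pi ny,\qquad\phi(0,y):=0,\qquad\nu:=A\Big(\sum_n2^{-n}\delta_{1/n}\Big).
$$

Then LPM is solvable and $p(\nu)=d(\nu)=0$.

Every measure $A\mu$ satisfies $A\mu(Y)=0$, so $A\mu\ge\nu$ implies $A\mu=\nu$. Comparing Fourier coefficients gives $\mu(\{1/n\})=2^{-n}$ for all $n$. On the other hand, $s_g(0)=0$ for every $g$, so every quasi-Slater set $S$ is finite. Hence $d_S(\nu)=p_S(\nu)=+\infty$ for all such $S$. The necessity statements of Theorem 3.4 thus depend on having duality for a whole family of right-hand sides.

**EXAMPLE 4.4.** *Uniform duality has no certificate of Borel type.* Let $Y:=\mathbb T=\mathbb R/2\pi\mathbb Z$ and $X:=\mathbb T\times(\{0\}\cup\{1/n:n\ge1\})$. Take continuous functions $f_n:\mathbb T\to[0,1]$ such that $E:=\bigcup_n\{f_n=0\}$ is dense. Put

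$$
\phi((u,r),y):=r\cos(y-u),\qquad h(u,1/n):=\frac{1+f_n(u)}n,\qquad h(u,0):=0 .
$$

The zero function is dual feasible. For $\zeta\in\mathbb C$ let $\nu_\zeta:=\operatorname{Re}(\bar\zeta e^{iy})\,\nu^*$. For $\mu\in M^+(X)$ and $\zeta:=\int re^{iu}\,d\mu$ we have

$$
A\mu=\nu_\zeta,\qquad\langle\mu,h\rangle\ge\int r\,d\mu\ge|\zeta|. \tag{17}
$$

So $H\subseteq G:=\{(\nu_\zeta,|\zeta|):\zeta\in\mathbb C\}+Q$. The cone $G$ is weak\* closed, by Theorem 2.3 applied to the kernel $\cos(y-u)$ and the cost $1$ on $\mathbb T$.

For $u\in E$ we have $(\nu_{e^{iu}},1)\in H$. Since $E$ is dense, every $\zeta$ is a nonnegative combination of two points $e^{iu}$ with $u\in E$, with coefficient sum arbitrarily close to $|\zeta|$. Hence $\overline H=G$ and (P2) holds.

Suppose that $(\nu_{e^{iu}},1)\in H$, and let $\mu$ be a feasible measure of cost at most $1$. As in Example 4.3, $A\mu=\nu_{e^{iu}}$. Equality then holds throughout (17). So the nonzero measure $r\,d\mu$ is concentrated on the points $(u,1/n)$ with $f_n(u)=0$, and $u\in E$. We conclude that

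$$
\text{(P3) holds}\iff E=\mathbb T. \tag{18}
$$

The same argument gives $\|\mu\|>n$ if $f_1(u),\dots,f_n(u)$ are all positive. If the zero sets are $\{0\}\cup[1/n,2\pi-1/n]$, then (P3) holds and (P4) fails. In particular, $\varepsilon$ in (8) must in general depend on $\nu$.

We now use three facts from descriptive set theory [6, Section 14]: there is an analytic non-Borel set $\Sigma\subseteq[0,1]$; such a set is the projection of a $G_\delta$ subset of the product of $[0,1]$ with a Cantor set; and its complement is not analytic. Choose a nowhere dense Cantor set $\Gamma\subseteq\mathbb T$ and a $G_\delta$ set $R\subseteq[0,1]\times\Gamma$ that projects onto $\Sigma$. Write the complement of $R$ in $[0,1]\times\mathbb T$ as a union of nonempty compact sets $R_n$, $n\ge1$. For $\alpha\in[0,1]$, let $h_\alpha$ be the cost obtained from

$$
f_n(u):=\min\{1,\operatorname{dist}((\alpha,u),R_n)\}.
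$$

The corresponding set $E$ contains $\mathbb T\setminus\Gamma$, so it is dense. The map $\alpha\mapsto h_\alpha$ is continuous into $C(X)$. By (18), the cost $h_\alpha$ gives uniform duality exactly when $\alpha\notin\Sigma$.

Continuous preimages of analytic sets are analytic. So, for this fixed kernel, the costs with a consistent dual and uniform duality form a non-analytic subset of $C(X)$. By contrast, any condition of the form "there is a point in a Polish space that satisfies a given Borel relation with $h$" defines an analytic set. Slater's condition has this form. No condition of this form can therefore replace the one in Theorem 3.4(c).
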